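\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\E{\mathbf{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\e{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{\scshape Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape Lemma}
\newtheorem{coro}[theorem]{\scshape Corollary}

\begin{document}

\title{\sf A Uniform Uncertainty Principle for the Eigenvectors of a Random Symmetric Bernoulli Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ \
The eigenvectors of a graph form its Fourier basis, and sparse recovery in this basis depends on whether a combination of a few eigenvectors can concentrate on a few vertices.
Let $U$ be the eigenvector matrix of an $N\times N$ random symmetric Bernoulli matrix, or of the adjacency matrix of the random graph with edge probability $1/2$ and loops allowed.
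We show that with high probability all its submatrices satisfy
$\|U_{S,I}\|^2\le C(|S|\log(eN/|S|)+|I|\log N)/N$.
For $|I|\le N^{1-\e}$ this is the order attained by a uniformly random orthogonal matrix, whereas entrywise bounds give nothing once both sets have $\sqrt N$ elements.
With probability tending to one, all submatrices of size $o(N)\times o(N)$ have norm $o(1)$.
As a consequence, any prescribed set of $Ck\log N$ vertices suffices, with high probability, to recover every combination of $k$ eigenvectors by $\ell_1$-minimization.

\section{Introduction}

Sparse recovery grew out of uncertainty principles.
Donoho and Stark \cite{DS} showed that a nonzero vector of length $N$ and its discrete Fourier transform cannot both have fewer than $\sqrt N$ nonzero entries.
Donoho and Huo \cite{DH} showed that a sum of fewer than $\sqrt N/2$ spikes and sinusoids can be separated by convex programming.
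The Dirac comb shows that the order $\sqrt N$ cannot be improved.
Compressed sensing \cite{CRT,Don} passed this scale by using randomness.
It recovers a {\it $k$-sparse} vector $x$, one with at most $k$ nonzero entries, from $y=\Phi x$ by solving
\[ \min\|x'\|_1 \quad\mbox{subject to}\quad \Phi x'=y. \tag{1.1}\]
The usual sufficient condition is the {\it Restricted Isometry Property} (RIP): the least $\delta_k$ such that
\[ (1-\delta_k)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_k)\|x\|_2^2 \tag{1.2}\]
for all $k$-sparse $x$ should be small.
An $n\times N$ matrix with independent Gaussian or Bernoulli entries achieves this with $n$ of order $k\log(eN/k)$, and no matrix does better \cite{BDDW,FR}.

Let $X$ be the $N\times N$ symmetric matrix whose entries on and above the diagonal are independent uniform signs, and let $J$ be the all-ones matrix.
Then $A=(X+J)/2$ is the adjacency matrix of the random graph with edge probability $1/2$ and loops allowed.
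Fan, Huang and Zhu \cite{FHZ} proposed to measure with an arbitrary set $\Theta$ of rows of $X$, and they suggested that compressed sensing be developed on random graphs.

A graph has its own Fourier transform, given by an orthogonal matrix $U=(u_1,\dots,u_N)$ of eigenvectors \cite{SM}.
The two original questions of the subject can therefore be asked about it: how strong is the uncertainty principle, and how many vertex samples determine a signal with a sparse spectrum?
For a set $S$ of vertices and a set $I$ of frequencies, both lead to the operator norm of a submatrix,
\[ \|U_{S,I}\|=\max\big\{\|y_S\|_2:\ y\in\mathrm{span}(u_\alpha:\alpha\in I),\ \|y\|_2=1\big\}. \tag{1.3}\]
For the Gaussian orthogonal ensemble $U$ is uniformly distributed, and (1.3) is easy to bound. The matrices $X$ and $A$ have no such invariance.

Much is known about their individual eigenvectors.
Work beginning with Erd\H{o}s, Schlein and Yau \cite{ESY} led to the optimal bound $\|u_\alpha\|_\infty^2\le CN^{-1}\log N$ for $X$ \cite{GNTT,BL}.
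It gives $\|U_{S,I}\|^2\le C|S||I|N^{-1}\log N$, which again stops at $\sqrt N$.
The bounds in \cite{OVW,RVgap} allow all sets $S$, but they treat one eigenvector, or a combination of eigenvectors with nearby eigenvalues.
Eigenstate thermalization \cite{CES} treats all pairs of eigenvectors, but for a set $S$ fixed in advance.
Rebrova and Salanevich \cite{RS} related graph uncertainty principles to (1.3) and pointed out the need for delocalization bounds on submatrices of $U$.
In this paper we bound (1.3) for all $S$ and all $I$ at once.

\section{Our contribution}

A union bound over vertex sets requires an estimate for one vector whose failure probability can be as small as $e^{-cN}$.
The estimate must also cover every set of eigenvalues, however scattered. This is the content of the first lemma.
Below, $\beta>0$ is arbitrary, $C$ and $c$ depend only on $\beta$, and $N$ is large in terms of $\beta$ (and of $\e$, where it appears).
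If an eigenvalue is multiple, the statements hold for every orthonormal eigenbasis.

\begin{lemma}
Let $u_1,\dots,u_N$ be the eigenvectors of $X$.
There is an event $\G$ with $\Pr(\G)\ge1-N^{-\beta}$ such that, for every fixed unit vector $x\in\mathbb R^N$ and every $h\ge1$,
\[ \Pr\Big[\G\mbox{ holds and }\sum_{\alpha\in I}\langle u_\alpha,x\rangle^2>C\,\frac{|I|\log N+h}{N}\mbox{ for some }I\Big]\le e^{-h}. \]
\end{lemma}

The case $|I|=1$, $h=\beta\log N$ is the optimal isotropic delocalization bound of \cite{BL} for this ensemble.
To prove the lemma we reveal the graph one vertex at a time and follow the resolvent along the characteristics of the semicircle law.
Characteristics go back to Pastur \cite{Pas}; see \cite{SW} for their use in local laws.
The main point here is to compose the resolvent with a M\"obius map onto the unit disc.
The classical positivity of the Pick matrix then bounds the fluctuations at all energies together by those in the Hardy space $H^2$.
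That bound is deterministic, so it remains valid on exponentially rare events.

\begin{theorem}
Let $U$ be the eigenvector matrix of $X$ or of $A$. With probability at least $1-N^{-\beta}$, all nonempty $S,I\subset\{1,\dots,N\}$ satisfy
\[ \|U_{S,I}\|^2\le \frac CN\Big(|S|\log\frac{eN}{|S|}+|I|\log N\Big). \tag{2.1}\]
\end{theorem}

Sets of linear size are also covered, with a weaker probability bound.

\begin{theorem}
Let $U$ be as in Theorem 2.2. For every $\e\in(0,1)$ there is $c_\e>0$ such that, with probability at least $1-\e$,
\[ \|U_{S,I}\|\le\e\quad\mbox{whenever}\quad |S|,|I|\le c_\e N. \]
In particular, if $k=o(N)$, then $\max_{|S|,|I|\le k}\|U_{S,I}\|\to0$ in probability.
\end{theorem}

\begin{coro}
With probability at least $1-\e$, the $N\times2N$ matrix $(\mathrm{Id},U)$ has $\delta_k\le\e$ for $k\le c_\e N$, and
\[ \|y_S\|_2^2+\|(U^Ty)_I\|_2^2\le(1+\e)\|y\|_2^2\qquad(y\in\mathbb R^N,\ |S|,|I|\le k). \]
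For $k\le c\e^2N/\log N$ the same holds with probability at least $1-N^{-\beta}$.
\end{coro}

\begin{theorem}
Let $U$ be as in Theorem 2.2, let $0<\delta<1$, and fix any set $\Theta$ of $n\ge C\delta^{-2}k\log N$ vertices.
Let $U_\Theta$ consist of the rows of $U$ indexed by $\Theta$.
Then $\Phi=\sqrt{N/n}\,U_\Theta$ has $\delta_k\le\delta$ with probability at least $1-N^{-\beta}$.
\end{theorem}

\begin{lemma}{\em\cite{Can}}
If $\delta_{2k}<\sqrt2-1$, then every $k$-sparse $x$ is the unique solution of (1.1) with $y=\Phi x$.
\end{lemma}

So, with high probability, every combination of $k$ unknown eigenvectors is recovered from its values on $O(k\log N)$ prescribed vertices.
Likewise, with probability at least $0.99$, every sum of $cN$ spikes and $cN$ eigenvectors is separated by (1.1).
The bounds of \cite{Can} for noisy and approximately sparse signals apply in both cases.

\medskip\noindent{\bf Remark.}
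Sign changes, which drive the argument of \cite{FHZ}, are used below to pass from $X$ to $A$.
We do not use the product formula of \cite[Lemma 2.1]{FHZ}, which fails for three rows.
For $x=(1,1,1,0,\dots,0)^T$, the first three entries of $Xx$ all have modulus $3$ with probability $1/32$, while that formula would give $1/64$.

\section{Proofs}

Constants are absolute unless $\beta$ or $\e$ is involved.
We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order.
Put
\[ W=X/\sqrt N,\qquad G(z)=(W-z)^{-1},\qquad f_x(z)=x^TG(z)x. \]
Let $v$ be uniform on $\{\pm N^{-1/2}\}^N$ and independent of $X$, and let $D=\diag(\sqrt Nv)$.
Then $2N^{-1/2}DAD=DWD+\sqrt Nvv^T$.
Here $DWD$ has the law of $W$ and is independent of $v$, and conjugation by $D$ only changes signs of rows of $U$.
It therefore suffices to prove Theorems 2.2 and 2.3 for
\[ M=W\qquad\mbox{and}\qquad M=W+\sqrt Nvv^T. \]

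\noindent{\bf Boxes.}
For $\im\omega>0$, let $s(\omega)$ be the root of $s^2+\omega s+1=0$ with $\im s>0$.
It is the Stieltjes transform of the semicircle law, and $|s|<1$.
A {\it box} $Q$ is a closed dyadic subinterval of $[0,2]$ or $[-2,0]$, these two included.
Let $E_Q$ be its midpoint and $\ell_Q$ its length.
Let $\theta_Q\in\{1,\frac12,\frac14,\dots\}$ be determined by $\theta_Q^2\le2-|E_Q|<4\theta_Q^2$, and put
\[ \omega_Q=E_Q+i\ell_Q,\qquad s_Q=s(\omega_Q),\qquad w_Q=N\theta_Q\ell_Q. \]
The {\it weight} $w_Q$ is comparable to the number of eigenvalues that the semicircle law predicts in $Q$.
We often omit the subscript $Q$.
Since $\ell/2\le2-|E_Q|$, a box and its parent $\widehat Q$ satisfy
\[ Q\subset\{E:2-8\theta^2\le|E|\le2\},\qquad w_{\widehat Q}\le4w_Q. \tag{3.1}\]
By \cite[Lemma 6.2]{EY} and the identities $1/s=-\omega-s$ and $(1+s)^2=s(2-\omega)$,
\[ c\theta\le\im s\le C\theta,\qquad |s|\ge\tfrac14,\qquad |1+s|\le C\theta\ \mbox{ if }Q\subset[0,2]. \tag{3.2}\]
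At most $CN$ boxes have weight at least $1$.
A {\it family} $\F$ is a set of boxes with disjoint interiors, and $w(\F)$ is its total weight.

\medskip\noindent{\bf Adding vertices.}
Let $t_0=2\lceil N/4\rceil$.
For $t_0\le t\le N$, let $W_t$ be the leading $t\times t$ block of $W$ and $G_t$ its resolvent.
Let $b_t\in\mathbb R^{t-1}$ be the last column of $W_t$ without its diagonal entry $W_{tt}$.
Given a box, put
\[ \tau=t/N,\qquad z_t=-1/s-\tau s,\qquad \eta_t=\im z_t=\ell+(1-\tau)\im s. \]
Thus $z_N=\omega$ and $z_{t-1}=z_t+s/N$.
By the Schur complement formula, $g_t=G_t(z_t)_{tt}$ satisfies
\[ 1/g_t=1/s-Z_t,\qquad Z_t=b_t^TG_{t-1}(z_t)b_t-\tau s-W_{tt}. \tag{3.3}\]

Split the vertices into four fixed parts of size at most $\lceil N/4\rceil$.
For each of the six pairs of parts, fix an ordering of the vertices that lists this pair first.
Let $\G_0$ be the event that $\|W_{t_0}\|\le1.45$ in all six orderings.
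Let $\gamma\le1/8$ be a small absolute constant, chosen in the proof of Lemma 3.4.
A box is {\it regular} if, in all six orderings,
\[ |Z_t|\le\gamma_t:=\gamma\theta(\ell/\eta_t)^{1/4}\qquad(t_0<t\le N). \tag{3.4}\]
In the case $M\ne W$ we also require $|f_v(\omega)-s|\le\gamma\theta$.
Comparing sums with integrals gives, for $w_Q\ge1$,
\[ \sum_t\frac{\gamma_t}{N\eta_t}\le C\gamma,\qquad \sum_t\frac1{(N\eta_t)^2}\le\frac C{w_Q},\qquad \sum_t\Big(\frac{\ell}{\eta_t}\Big)^4\le\frac{Cw_Q}{\theta^2}. \tag{3.5}\]

We use the following known results.
Here $\xi$ is uniform on $\{\pm1\}^t$, and $K(z,z')=i/(z-\bar z')$ is the positive semidefinite Szeg\H{o} kernel of the upper half-plane.

\begin{lemma} Let $X_t$ be a $t\times t$ random symmetric Bernoulli matrix.

{\em(i) \cite[Theorem 1.1, (1.4), (1.6)]{GNTT}}
Let $\Lambda(z)=t^{-1}\tr(X_t/\sqrt t-z)^{-1}-s(z)$, where $z=E+i\eta$, $|E|\le8$, $0<\eta\le8$.
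Suppose that $1\le p\le c\log t$ and $t\eta\ge C\log t$, or that $p=16$ and $t\eta\ge C$.
Then $\|\im\Lambda(z)\|_{L^p}\le Cp/(t\eta)$. The same bound holds for $\Lambda(z)$ if $|E|\le2+\eta$.

{\em(ii) \cite[Corollary V.2.1]{FS}}
$\Pr[\|X_t\|\ge(2+\rho)\sqrt t\,]\le C\exp(-ct\rho^{3/2})$ for $0<\rho\le1$.

{\em(iii) (Hanson--Wright \cite{RVhw})}
For real symmetric $B$ and $|\lambda|\,\|B\|\le c$, we have $\E e^{\lambda(\xi^TB\xi-\tr B)}\le e^{C\lambda^2\|B\|_F^2}$.
Hence $\|\xi^TB\xi-\tr B\|_{L^p}\le C(\sqrt p\,\|B\|_F+p\|B\|)$.

{\em(iv) \cite[Theorem 6.19]{BLM}}
If $\Psi(\xi)\ge0$ and $\sum_i(\Psi-\min_{\xi_i}\Psi)^2\le C_0\Psi$, then $\E e^{\lambda\Psi}\le e^{2\lambda\E\Psi}$ for $0\le\lambda\le1/C_0$.

{\em(v) (Carleson \cite[Chapter II]{Gar})}
For every finite family, $\big(K(\omega_Q,\omega_{Q'})\big)_{Q,Q'}\preceq C\diag(1/\ell_Q)$.
\end{lemma}

Part (v) is the dual form of the embedding of $H^2$ into $L^2(\sum_Q\ell_Q\delta_{\omega_Q})$.
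The embedding theorem applies because this measure gives mass at most $2r$ to each square of side $r$ standing on the real axis.

\begin{lemma}
With probability at least $1-N^{-\beta}$, all boxes of weight at least $C\log N$ are regular.
Each box of weight at least $C$ is irregular with probability at most $C\theta_Q^{-2}w_Q^{-7}$.
\end{lemma}

\noindent{\bf Proof.}
First we extend the bound on $\Lambda$ in Lemma 3.1(i) to all $|E|,\eta\le5$, doubling the lower bound on $t\eta$.
By the Schwarz formula, $|\Lambda'(E+iy)|$ is at most $C/y$ times the mean of $|\im\Lambda|$ on the circle of radius $y/2$ about $E+iy$.
So $\|\Lambda'(E+iy)\|_{L^p}\le Cp/(ty^2)$, and we integrate from $y=5$ down to $y=\eta$.

Now $|z_t/\sqrt\tau|\le5$ and $s(z_t/\sqrt\tau)=\sqrt\tau\,s_Q$.
Interlacing gives $|\tr G_t(z_t)-\tr G_{t-1}(z_t)|\le\pi/\eta_t$.
Hence, for $p\le w_Q$ admissible in Lemma 3.1(i),
\[ \|N^{-1}\tr G_{t-1}(z_t)-\tau s\|_{L^p}\le Cp/(N\eta_t)\le C\theta. \]
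Apply Lemma 3.1(iii) to the real and imaginary parts of $G_{t-1}(z_t)$, conditionally on $W_{t-1}$.
We have $\|G_{t-1}\|\le1/\eta_t$ and $\|G_{t-1}\|_F^2=\im\tr G_{t-1}/\eta_t$.
Since also $|W_{tt}|=N^{-1/2}$ and $\eta_t\le C\theta$, we get
\[ \|Z_t\|_{L^p}\le C\theta\sqrt{\frac{p}{N\theta\eta_t}},\qquad
\Pr[|Z_t|>\gamma_t]\le\Big(\frac{Cp}{w_Q}\Big)^{p/2}\Big(\frac{\ell}{\eta_t}\Big)^{p/4}. \]
The variable $f_v(\omega)-s$ obeys the same bounds as $Z_N$.
For the first claim take $p=c\log N$ and a union bound over the $O(N^2)$ conditions.
For the second take $p=16$ and use (3.5). \hfill$\blacksquare$

\medskip
The next lemma is deterministic.
Let $x$ be supported on the first $t_0$ vertices and let $a\in\mathbb R$.
For a box $Q$ and $t_0<t\le N$ define
\[ q'=x^TG_{t-1}(z_t)x,\qquad \Delta=q'-a+i\theta,\qquad \psi=\frac{\sqrt{2\theta}}{\Delta}\,G_{t-1}(z_t)x, \tag{3.6}\]
and let
\[ \varphi(q)=\frac{q-a-i\theta}{q-a+i\theta}=1-\frac{2i\theta}{q-a+i\theta}. \]
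This function maps the closed upper half-plane into the closed unit disc.

\begin{lemma}
Let $\F$ be a family of boxes in $[0,2]$, each of weight at least $1$, and put $T_t=N^{-1}\sum_{Q\in\F}w_Qs_Q\psi_Q\psi_Q^T$. Then
\[ \sum_{Q\in\F}w_Q|y^T\psi_Q|^2\le CN\|y\|_2^2\qquad(y\in\mathbb C^{t-1}), \tag{3.7}\]
and so $\|T_t\|\le C$.
Moreover $\|T_t\|_F^2\le\nu_t$, where the numbers $\nu_t$ do not depend on $W$, $x$ or $a$, and $\sum_t\nu_t\le Cw(\F)$.
\end{lemma}

\noindent{\bf Proof.}
For two boxes $Q,P$ write $z_Q,z_P$ for their points $z_t$. The resolvent identity gives
\[ \Gamma_{QP}:=\psi_Q^T\overline{\psi_P}=\frac{2\sqrt{\theta_Q\theta_P}\,(q'_Q-\overline{q'_P})}{(z_Q-\bar z_P)\Delta_Q\overline{\Delta_P}}. \tag{3.8}\]
With $r=s_Q\bar s_P$ we also have
\[ z_Q-\bar z_P=(s_Q-\bar s_P)\frac{1-\tau r}{r},\qquad K(z_Q,z_P)=K(s_Q,s_P)\sum_{m\ge0}\tau^mr^{m+1}. \tag{3.9}\]
Let $K_\tau$ be the matrix with these last entries, for $0\le\tau\le1$, and let $\circ$ be the entrywise product.
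By (3.9) and the Schur product theorem, $K_\tau$ and $K_\tau\circ K_\tau$ increase with $\tau$ in the order $\preceq$.

Let $\F_j$ consist of the boxes of $\F$ with $\theta_Q=2^{-j}$, and let $T_{t,j}$ be their contribution to $T_t$.
On $\F_j$, formula (3.8) reads
\[ \Gamma_{QP}=\big(1-\varphi(q'_Q)\overline{\varphi(q'_P)}\big)K(z_Q,z_P). \]
The subtracted matrix is positive semidefinite. Therefore, on $\F_j$,
\[ 0\preceq\Gamma\preceq K_\tau\preceq K_1\preceq C\diag(1/\ell_Q). \tag{3.10}\]
This gives $\sum_{Q\in\F_j}\ell_Q|y^T\psi_Q|^2\le C\|y\|_2^2$.
Multiplying by $N2^{-j}$ and summing over $j$ proves (3.7).

Next, $\|T_{t,j}\|_F^2$ is the quadratic form of $\Gamma\circ\Gamma\preceq K_\tau\circ K_\tau$ with coefficients $\theta_Q\ell_Qs_Q$.
Since $\int_0^1(1-\tau r)^{-2}d\tau=(1-r)^{-1}$, (3.2) and (3.10) give
\[ \int_0^1K_\tau\circ K_\tau\,d\tau=K_1\circ\big(s_Q\bar s_PK(s_Q,s_P)\big)_{Q,P}\preceq C\diag\Big(\frac1{\ell_Q\theta_Q}\Big). \]
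By monotonicity, the sum of $K_{t/N}\circ K_{t/N}$ over $t<N$ is at most $N$ times this integral.
The term $t=N$ is at most $C\diag(\ell_Q^{-2})\preceq CN\diag(1/(\ell_Q\theta_Q))$. Thus
\[ \sum_t\|T_{t,j}\|_F^2\le Cw(\F_j). \tag{3.11}\]

It remains to bound the inner products between different $j$.
Let $Q\in\F_j$ and $P\in\F_{j'}$ with $j\ge j'+j_0$, where $j_0$ is a large constant.
By (3.2), $|1-r|\ge\im s_P-|1+s_Q|\ge c\theta_P$.
Also $|1-\tau r|\ge\max(1-\tau,\,|1-r|-(1-\tau))$.
So (3.9) gives $|z_Q-\bar z_P|\ge c\theta_P(\theta_P+1-\tau)$.
In (3.8) we have $|q'_Q-\overline{q'_P}|\le|\Delta_Q|+|\Delta_P|$ and $|\Delta|\ge\theta$. Hence
\[ |\Gamma_{QP}|^2\le\frac{C}{\theta_Q\theta_P(\theta_P+1-\tau)^2},\qquad \sum_t|\Gamma_{QP}|^2\le\frac{CN}{\theta_Q\theta_P^2}. \]
By (3.1), $w(\F_j)\le8N\theta_Q^3$. Therefore
\[ \sum_t|\langle T_{t,j},T_{t,j'}\rangle|\le\frac{Cw(\F_j)w(\F_{j'})}{N\theta_Q\theta_P^2}\le C4^{j'-j}w(\F_{j'}). \]
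These terms sum to at most $Cw(\F)$.
The pairs with $|j-j'|<j_0$ are covered by (3.11) and the Cauchy--Schwarz inequality.
For each $t$, the bounds we summed depend only on $\F$, $t$ and $N$, and they define $\nu_t$. \hfill$\blacksquare$

\medskip
Call a box {\it bad for $x$} if $|f_x(\omega)|>C_2$ or $\im f_x(\omega)>C_2\theta$, where $C_2$ is a large absolute constant.

\begin{lemma}
There is an absolute constant $L_0$ with the following property. Fix $x$ with $\|x\|_2\le1$, $L\ge L_0$ and $h\ge0$.
The probability that $\G_0$ holds and that some family of regular boxes, each of weight at least $L$ and bad for $x$, has total weight above $C(h+Ne^{-cL})$ is at most $20e^{-h}$.
\end{lemma}

\noindent{\bf Proof.}
{\it Step 1: reduction.}
Write $x=x_1+\dots+x_4$ according to the four parts. Then
\[ f_x=\sum_{i<j}f_{x_i+x_j}-2\sum_if_{x_i}. \]
So a box that is bad for $x$ is bad for one of these ten vectors, with $C_2/14$ in place of $C_2$.
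Replacing $W$ by $-W$ reflects the boxes and preserves (3.4).
It thus suffices to prove the bound $e^{-h}$ for boxes in $[0,2]$ and for $x$ supported on the first $t_0$ vertices, with this smaller threshold.
We show that each fixed family $\F$ of such boxes, of weights at least $L_0$, satisfies
\[ \Pr[\G_0\mbox{ holds and all }Q\in\F\mbox{ are regular and bad}]\le e^{-2cw(\F)}. \tag{3.12}\]
This is enough. Indeed, the sum of (3.12) over the families in the lemma with $w(\F)>V$ is at most
\[ e^{-cV}\prod_{w_Q\ge L}(1+e^{-cw_Q})\le\exp(-cV+CNe^{-cL}). \]

{\it Step 2: the endpoints.}
Condition on $W_{t_0}$, and assume $\|W_{t_0}\|\le1.45$. Put $\tau_0=t_0/N$.
For $0<|s|\le1$, the point $-1/s-\tau_0s$ lies on or outside the ellipse with semiaxes $1+\tau_0\ge1.5$ and $1-\tau_0\ge0.49$.
Hence
\[ x^TG_{t_0}(-1/s-\tau_0s)x=s\,x^T(1+sW_{t_0}+\tau_0s^2)^{-1}x \]
is bounded and Lipschitz on $|s|\le1$, with absolute constants.
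Let $a$ be its value at $s=-1$, which is real, and use this $a$ in (3.6).

For a box put $q_t=x^TG_t(z_t)x$.
By (3.2), $|q_{t_0}-a|\le C\theta$.
So $\re\varphi(q_{t_0})\le1-2c_1$ for an absolute constant $c_1>0$.
If the box is bad and $C_2$ is large enough, then $|q_N-a|\ge2\theta/c_1$, and so $\re\varphi(q_N)\ge1-c_1$.
Thus every bad box satisfies
\[ \re\varphi(q_N)-\re\varphi(q_{t_0})\ge c_1. \tag{3.13}\]

{\it Step 3: one vertex.}
Fix a regular box, and put $Y=b_t^T\psi$ and $\kappa=|\Delta|/\theta\ge1$.
The function $z\mapsto\varphi(x^TG_{t-1}(z)x)$ is analytic and bounded by $1$ in the upper half-plane.
Its derivative at $z_t$ is $i\psi^T\psi$.
Cauchy's estimate for the second derivative gives
\[ \big|\varphi(q_{t-1})-\varphi(q')-is\,\psi^T\psi/N\big|\le(N\eta_t)^{-2}. \tag{3.14}\]
Block inversion gives $q_t=q'+g_t(b_t^TG_{t-1}(z_t)x)^2$, and therefore
\[ \varphi(q_t)-\varphi(q')=\frac{ig_tY^2}{1+g_tY^2\Delta/(2\theta)}. \tag{3.15}\]
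By (3.3) and (3.4), $|g_t|\le2$ and $|g_t-s|\le2\gamma_t$.

If $\kappa|Y|^2\le1/2$, then (3.15) differs from $ig_tY^2$ by at most $4\kappa|Y|^4$.
If $\kappa|Y|^2>1/2$, then the real part of (3.15) is at most $1-\re\varphi(q')\le2/\kappa\le4|Y|^2$.
It then exceeds $\re(ig_tY^2)$ by at most $6|Y|^2$.
Combining both cases with (3.14), we obtain
\[ \re\varphi(q_t)-\re\varphi(q_{t-1})\le\re\big(is(Y^2-\psi^T\psi/N)\big)+H(|Y|)+(N\eta_t)^{-2}, \tag{3.16}\]
where
\[ H(u)=2\gamma_tu^2+\frac{18\kappa u^4}{1+\kappa u^2}. \]
The function $u^4/(1+u^2)$ has second derivative $2+(6u^2-2)/(1+u^2)^3\ge0$.
For $u\ge0$ its first derivative lies between $0$ and $4u^3/(1+u^2)$.
After scaling, we see that $H$ is convex and increasing on $[0,\infty)$, and that $(H')^2\le CH$ uniformly in $\kappa$.

{\it Step 4: the exponential moment.}
Put $\xi=\sqrt Nb_t$, $B_t=\re(iT_t)$, and
\[ \Psi_t(\xi)=\sum_{Q\in\F}w_QH_Q\big(|\xi^T\psi_Q|/\sqrt N\big),\qquad \Xi_t=\xi^TB_t\xi-\tr B_t+\Psi_t(\xi). \]
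These are defined whether or not the boxes are regular.
On the event in (3.12), the inequalities (3.5), (3.13) and (3.16) give
\[ \sum_t\Xi_t\ge(c_1-C/L_0)\,w(\F). \tag{3.17}\]

Let $\E_t$ denote expectation given $W_{t-1}$, which determines all $\psi_Q$ and $\kappa_Q$. We have
\[ \|\psi\|_2^2=\frac{2\theta\im q'}{\eta_t|\Delta|^2}\le\frac2{\kappa\eta_t},\qquad \E_t|Y|^2=\frac{\|\psi\|_2^2}N,\qquad \E_t|Y|^4\le\frac{3\|\psi\|_2^4}{N^2}. \]
Consequently
\[ \E_t\Psi_t\le C\sum_{Q\in\F}w_Q\Big(\frac{\gamma_t}{N\eta_t}+\frac1{(N\eta_t)^2}\Big). \tag{3.18}\]
The function $\Psi_t$ is convex on $\mathbb R^{t-1}$.
For a real unit vector $y$, the Cauchy--Schwarz inequality and (3.7) give
\[ |y^T\nabla\Psi_t|^2\le\Big(\sum_Qw_Q(H_Q')^2\Big)\Big(\frac1N\sum_Qw_Q|y^T\psi_Q|^2\Big)\le C\Psi_t. \]
By convexity, $\Psi_t-\min_{\xi_i}\Psi_t\le2|\partial_i\Psi_t|$ on the cube, so Lemma 3.1(iv) applies to $\Psi_t$.
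By Lemma 3.3, Lemma 3.1(iii) applies to $B_t$.
Another use of Cauchy--Schwarz gives, for $0<\lambda\le c$,
\[ \E_te^{\lambda\Xi_t}\le\exp(C\lambda^2\nu_t+2\lambda\E_t\Psi_t). \]
The numbers $\nu_t$ and the bound (3.18) are not random. We may therefore iterate over $t$, and (3.5) yields
\[ \E\exp\Big(\lambda\sum_t\Xi_t\Big)\le\exp\big(C\lambda(\lambda+\gamma+1/L_0)\,w(\F)\big). \]
Neither $C$ nor $c_1$ depends on $\gamma$.
Choose $\lambda$, $\gamma$ and $1/L_0$ small.
Markov's inequality then bounds the probability of (3.17) by $e^{-\lambda c_1w(\F)/2}$, which is (3.12). \hfill$\blacksquare$

\begin{lemma}
Let $L_0\le L\le N$ and $0\le\theta_0\le1$.
Let $V_0$ be the total weight of the irregular boxes with $w_Q\ge L$ and $\theta_Q>\theta_0$.
Let $\G_1$ be the event that $\G_0$ holds and $\|W\|\le2+\max((L/N)^{2/3},\theta_0^2)$.
Fix a unit vector $x$ and $h\ge1$.
On $\G_1$, outside an event of probability $62e^{-h}$, every orthonormal eigenbasis of $M$ and every $I$ satisfy
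\[ \sum_{\alpha\in I}\langle u_\alpha,x\rangle^2\le\frac CN\big(|I|L+V_0+N\theta_0^3+Ne^{-cL}+h\big). \tag{3.19}\]
\end{lemma}

\noindent{\bf Proof.}
Let $\mu$ be the spectral measure of $M$ at $x$.
If $M=W$, call a box {\it good} when it is regular and not bad for $x$.
If $M\ne W$, require also that it is not bad for $v$ or for $(x+v)/2$.
We claim that a good box satisfies
\[ \im x^T(M-\omega)^{-1}x\le C\theta. \tag{3.20}\]
This is clear for $M=W$. Otherwise the Sherman--Morrison formula gives
\[ (M-\omega)^{-1}x=G(\omega)(x-\zeta v),\qquad \zeta=\frac{v^TG(\omega)x}{N^{-1/2}+f_v(\omega)}. \]
The numerator is at most $3C_2$ in modulus by polarization.
The denominator is at least $1/10$ in modulus by regularity and (3.2).
So the left side of (3.20) is
$\ell\|G(x-\zeta v)\|_2^2\le2\im f_x+2|\zeta|^2\im f_v\le C\theta$, as claimed.
The Poisson kernel is at least $c/\ell$ on the concentric interval $3Q$ of triple length. Hence good boxes satisfy
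\[ \mu(3Q)\le Cw_Q/N. \tag{3.21}\]

For each eigenvalue in $[-2,2]$ with index in $I$, descend through a chain of boxes containing it.
Stop at the first box that has $w_Q<L$, has $\theta_Q\le\theta_0$, or is not good.
For an eigenvalue of modulus in $(2,\|W\|]$, use the chain containing the nearer of $\pm2$.
The stopping boxes form a family $\F$.

Suppose a stopping box $Q$ has a parent $\widehat Q$.
Then $\widehat Q$ is good, and $3\widehat Q$ contains the eigenvalue.
For an eigenvalue outside $[-2,2]$ this holds because $\widehat Q$ contains $\pm2$, so that
$\ell_{\widehat Q}\ge2\theta_{\widehat Q}^2\ge\theta_0^2$ and $L\le w_{\widehat Q}\le N\ell_{\widehat Q}^{3/2}$.
By (3.1) and (3.21), the eigenvalues considered have total $\mu$-mass at most $Cw(\F)/N$.
If some stopping box has no parent, its weight is $2N$ and this bound is trivial.

The boxes of $\F$ with $w_Q<L$ weigh at most $|I|L$ in total.
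Those with $\theta_Q\le\theta_0$ weigh at most $16N\theta_0^3$, by (3.1).
The remaining irregular ones weigh at most $V_0$.
The rest weigh at most $C(h+Ne^{-cL})$, outside an event of probability $60e^{-h}$.
This follows from Lemma 3.4, applied conditionally on $v$ to at most three vectors.

By interlacing, the only eigenvalue not yet covered is the largest one when $M\ne W$.
It is at least $\sqrt N-3$.
The eigenvalue equation shows that its eigenvector $u$ satisfies
\[ |\langle u,x\rangle|\le\frac{3+\sqrt N|\langle v,x\rangle|}{\sqrt N-3}. \]
By Hoeffding's inequality, $N\langle v,x\rangle^2\le2h$ outside an event of probability $2e^{-h}$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Lemma 2.1.}
In Lemma 3.5 take $\theta_0=0$ and $L=C\log N$ with $C$ large.
Let $\G=\G_1\cap\{V_0=0\}$.
Since $2\sqrt{t_0/N}\to\sqrt2<1.45$, Lemmas 3.1(ii) and 3.2 give $\Pr(\G)\ge1-N^{-\beta}$.
Also $Ne^{-cL}\le1$.
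Now apply (3.19) with $h+\log62$ in place of $h$.
This proves the estimate for both choices of $M$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem 2.2.}
For each $S$ of size $r$, take a $\frac12$-net of the unit sphere of $\mathbb R^S$ with at most $5^r$ points.
For every $I$, the number $\|U_{S,I}\|^2$ is at most four times the maximum of $\sum_{\alpha\in I}\langle u_\alpha,x\rangle^2$ over this net.
The nets for a given $r$ have at most $(5eN/r)^r$ points together.
Apply the estimate just proved, with $\beta+1$ in place of $\beta$, to each of them with
\[ h=r\log(5eN/r)+(\beta+2)\log N. \]
The event $\G$ is the same for all points.
Summing over $r$, the total failure probability is at most $2N^{-\beta-1}$.
Since $|I|\ge1$, we obtain (2.1). \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem 2.3.}
Let $\e'=\e^2/(20C)$, with $C$ from (3.19).
Choose $\theta_0\in(0,1)$ with $\theta_0^3\le\e'$.
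By Lemma 3.2, $\E V_0\le CN\theta_0^{-2}L^{-6}$.
So we can choose a constant $L$ such that $e^{-cL}\le\e'$ and $\Pr[V_0>\e'N]\le\e/2$.
By Lemma 3.1(ii), $\Pr(\G_1)\to1$.

Choose $c_\e$ with $c_\e L\le\e'$ and $2c_\e\log(5e/c_\e)\le\e'$.
Apply Lemma 3.5 with $h=\e'N$ to the nets above, for $r=\lfloor c_\e N\rfloor$.
They have at most $e^{h/2}$ points, so the union bound costs $o(1)$.
On the remaining event, $\|U_{S,I}\|^2\le4C\cdot5\e'=\e^2$ for all $|S|,|I|\le r$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Corollary 2.4.}
If $x$ is supported on $S$ and $x'$ on $I$, then
\[ \big|\|x+Ux'\|_2^2-\|x\|_2^2-\|x'\|_2^2\big|=2|x^TUx'|\le\|U_{S,I}\|(\|x\|_2^2+\|x'\|_2^2). \]
Theorems 2.3 and 2.2 now bound $\delta_k$ in the two ranges.
They also show that the submatrix of $(\mathrm{Id},U)$ formed by these columns has squared norm at most $1+\e$.
Applying its transpose to $y$ gives the displayed inequality. \hfill$\blacksquare$

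\medskip\noindent{\bf Proof of Theorem 2.5.}
By \cite{TV}, the spectrum of $X$, and that of $A$, is simple with probability at least $1-N^{-\beta-1}$.
In that case $\delta_k$ does not depend on the choice of $U$.
The law of the matrix is invariant under relabelling of the vertices, so we may take $\Theta$ to be an independent uniform $n$-subset.
Condition on a matrix $U$ satisfying (2.1), with $\beta+1$ in place of $\beta$ and with constant $C_3$.

Fix a $k$-sparse unit vector $x$ and put $y=Ux$.
Let $y_1^*\ge\dots\ge y_N^*$ be the moduli of its entries.
Let $r_0$ be the least integer with $r_0\log(eN/r_0)\ge k\log N$. It exists because $k\log N\le n\le N$.
By (2.1),
\[ \sum_{r\le r_0}(y_r^*)^2\le\frac{4C_3k\log N}N,\qquad N(y_r^*)^2\le2C_3\log\frac{eN}r\quad(r>r_0). \]
Write $y=y'+y''$, where $y'$ keeps the $r_0$ largest entries.
Both $\|y'\|_2^2$ and $(N/n)\|y'_\Theta\|_2^2$ lie in $[0,\delta/4]$.
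For a uniformly chosen vertex $i$,
\[ \E\exp\Big(\frac{N(y''_i)^2}{4C_3}\Big)\le\frac1N\sum_{r=1}^N\Big(\frac{eN}r\Big)^{1/2}\le2\sqrt e. \]
Bernstein's inequality holds for sampling without replacement by \cite[Theorem 4]{Hoe}. It gives
\[ \Pr\Big[\Big|\frac Nn\|y''_\Theta\|_2^2-\|y''\|_2^2\Big|>\frac\delta4\Big]\le2e^{-c\delta^2n}. \]
So $|\|\Phi x\|_2^2-1|\le\delta/2$ outside an event of this probability.

We finish with a net argument as in \cite{BDDW}.
Take a $\frac14$-net on the unit sphere of each $k$-dimensional coordinate subspace.
There are at most $(9N)^k$ points in all, and $\delta_k$ is at most twice the largest deviation on them.
For $n\ge C\delta^{-2}k\log N$, the union bound is at most $N^{-\beta-1}$. \hfill$\blacksquare$

\section{Comparisons}

We report no numerical experiments. Instead we compare the bounds with those known for other bases.

For a uniformly random orthogonal matrix, the maximum of $\|U_{S,I}\|^2$ over $|S|=r$ and $|I|=k$ has order
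$(r\log(eN/r)+k\log(eN/k))/N$.
The upper bound follows from a net argument, and the lower bound from the largest entries of one column and one row.
Theorem 2.2 attains this order for every $r$ and every $k\le N^{1-\e}$, with a constant depending on $\e$.
In the same range of $k$, and for fixed small $\delta$, the number of rows in Theorem 2.5 has the least order possible for any matrix with the RIP.

The Walsh basis is the Fourier basis of the hypercube graph.
When $N$ is a power of $4$, the indicator of a subgroup of size $\sqrt N$ gives $\|U_{S,I}\|=1$ with $|S|=|I|=\sqrt N$.
Moreover, for $k=N^a$ with $0<a<1$, the RIP needs at least order $k\log^2N$ random Walsh rows \cite{BLLMR}.
All entries of this basis have modulus $N^{-1/2}$.
So Theorems 2.2, 2.3 and 2.5 cannot follow from any bound on the entries of $U$.
Indeed, the entrywise bound for $X$ and the theory of bounded orthonormal systems \cite{BDJR} give the RIP with order $k\log^2N\log^2(k\log N)$ rows, against $k\log N$ here.

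\section{Conclusion}

The Fourier basis of a dense random graph has no analogue of the Dirac comb.
With probability tending to one, no combination of $o(N)$ eigenvectors puts a fixed fraction of its energy on $o(N)$ vertices.
Sampling at $O(k\log N)$ prescribed vertices recovers every signal with a $k$-sparse spectrum, with high probability.

Two gaps remain.
When $|I|=N^{1-o(1)}$, we have not replaced $\log N$ in (2.1) by $\log(eN/|I|)$.
For sets of a fixed linear size, Theorem 2.3 gives probability $1-\e$ rather than $1-o(1)$.
Both come from the bound on irregular boxes in Lemma 3.2, since Lemma 3.4 already holds for boxes of constant weight.
It would also be interesting to know what replaces (2.1) for sparse random graphs.

\end{document}
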